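# Rank Resistance Determines the Robust Convergence Rate of Non-Markovian Selection under Local Reversible Mutation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An evolutionary algorithm may choose its parents from everything it has ever evaluated. This paper determines how fast such selection can be when it must tolerate decoys in the search space. The answer is the *rank resistance* $\mathcal R$, an effective resistance in which each mutation is weighted by inverse fitness rank. The result concerns reversible mutation without crossover, on any probability space and for any measurable fitness function. It holds up to factors polynomial in the log-rarity of the target, the largest factor by which one mutation changes rank, and the relaxation time of mutation without selection. A single parameter-free, comparison-based form of evolutionary annealing reaches the target in about $\mathcal R$ evaluations. It still does so after decoys are added and nearby fitness values are merged, provided that ranks and mutation probabilities deteriorate by at most such polynomial factors. Conversely, every landscape has a perturbation of this kind on which every selection scheme that observes only fitness needs about $\mathcal R$ evaluations, even with unlimited memory and full knowledge of the landscape.**

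## I. Introduction

The running time of an evolutionary algorithm depends on its mutation operator and on its rule for selecting parents. The mutation operator usually comes with the problem domain, whereas the selection rule is chosen freely. Cooling schedules, tournaments, populations and restarts are all selection rules. Lockett and Miikkulainen argued that selection should draw on the whole history of a run, with each individual weighted by the volume it represents [1]. They studied the asymptotic convergence of the resulting method, evolutionary annealing, in general measure spaces. They left open its rate of convergence and the design of a rank-based version. Behind both problems lies a larger one: for a given landscape and mutation operator, what is the best rate that any use of the history can achieve?

This question needs a robustness requirement to be meaningful. If a fitness function on $\{0,1\}^d$ is injective, then a rule tailored to it can read each genotype off its fitness value, and can steer single-bit mutation to the optimum in $O(d\log d)$ expected evaluations. In this paper, an algorithm must also succeed after decoys are added to the landscape. The original mutations must keep a fraction of their probability, and the original points must approximately keep their ranks.

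Under this requirement, the optimal rate is governed by one quantity, the rank resistance $\mathcal R$. Suppose that mutation is reversible, changes rank by at most a factor $D$, and has relaxation time at most $\tau$ in the absence of selection. Let the target have measure $\epsilon$. Theorem IV.1 gives two bounds that agree up to factors polynomial in $D$, $\tau$ and $\log(1/\epsilon)$, when decoys may dilute the landscape by a factor of that size. A new variant of evolutionary annealing, which has no parameters and uses only comparisons, takes $\mathcal R$ evaluations. No selection scheme that observes only fitness takes fewer.

Two further results relax some of these conditions. For $b$-bit fitness values, an upper bound linear in $\mathcal R$ holds with no dependence on $D$ or $\tau$ (Theorem IV.2). On finite landscapes of bounded degree, a lower bound by a smaller power of $\mathcal R$ holds for arbitrarily slight dilution, even if selection can see the original genotypes (Theorem IV.6). Section V shows that simulated annealing can be exponentially slower than the optimal rate under every cooling schedule.

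## II. Background

The algorithm builds on rank-based sampling methods from statistical physics, and the lower bound concerns a general model of selection. Earlier work on each is reviewed in turn.

### A. Annealing and Rank-Based Ensembles

Classical rates for simulated annealing are expressed through energy barriers and spectral gaps [2], [3]. They depend on the numerical scale of the fitness function, and they describe one particular family of algorithms.

Hesselbo and Stinchcombe proposed weighting a state by $1/k$, where $k$ is the number of states that are at least as good [4]. They observed that this ensemble loses at most a logarithmic factor in probabilities and transition rates against other monotone weightings. The weights in the rank resistance are theirs. The related idea of tuning an ensemble by its round-trip time is due to Trebst, Huse and Troyer [5]. These comparisons are between equilibrium ensembles, and they do not bound the cost of learning the weights.

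Several methods learn weights during the run. Diffusive nested sampling places thresholds at geometrically decreasing volumes [6]. The Wang–Landau algorithm and self-healing umbrella sampling estimate the volumes of the cells of a fixed partition, and asymptotic convergence theorems are known for both [7], [8], [9]. The algorithm below takes its geometric thresholds from [6] and its volume update from [8]. Its new component is a rule for moving the thresholds, which yields a finite-time bound however many fitness values there are.

### B. Selection from the Entire History

Aldous and Vazirani showed that cloning successful runs can be exponentially better than restarting them [10]. Tree-based optimizers attain parameter-free rates when the fitness function is locally smooth with respect to a given partition [11]. The most general form of selection is a partially observed Markov chain that may be rewound to any earlier state. Azarmehr et al. formalized this model and studied the identification of the initial state [12]. The same access model is used here for optimization.

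Query lower bounds for local search usually fix a graph and then choose a worst-case fitness function [13]. Here the fitness function is also given in advance, and the hard instance must contain the given landscape. This formulation follows the spirit of semi-random models [14]. To the author's knowledge, matching bounds of this kind have not previously been obtained for selection.

## III. Rank-Based Evolutionary Annealing

Let $(X,\mathcal F,\lambda)$ be a finite measure space, and put $V=\lambda(X)$. Initial individuals, called *seeds*, are drawn from a probability measure $\sigma\le\lambda$. The usual case is $\sigma=\lambda$, and the extra generality makes room for decoys. Mutation is a Markov kernel $\nu^x(dy)$. It is assumed throughout to be *reversible*, meaning that
$$J(dx,dy)=\lambda(dx)\,\nu^x(dy)$$
is symmetric. Bit flips are reversible, as are Gaussian steps on a bounded domain when steps that leave the domain are refused.

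The measurable function $f:X\to\mathbb R$ is to be minimized. The *target* is a sublevel set $T=\{f\le f_T\}$ of measure $\epsilon=\lambda(T)\in(0,1)$. Together these data form a *landscape*. The *rank* $k$, the truncated rank $q$ and the *depth* $L$ are
$$k(x)=\lambda\{f\le f(x)\},\qquad q=\max(k,\epsilon),\qquad L=2+\lceil\log_2(1/\epsilon)\rceil. \tag{1}$$

A *selection scheme* creates individuals one at a time, either by drawing a seed or by mutating any earlier individual. Each individual costs one evaluation, which reveals its fitness and nothing else. The scheme may be randomized and may use unlimited memory and computation. It succeeds when it evaluates a point of $T$.

### A. Basic Algorithm

Suppose for now that $f$ takes values in $\{0,\dots,2^b-1\}$, with $b\ge1$. The history is summarized by an atomic measure $\hat\lambda$, whose atoms play the role of the region weights in [1]. For each $j=1,\dots,K$, the algorithm also keeps a grid $G_j\subseteq\{0,\dots,2^b\}$. The thresholds and the selection weight are
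$$\ell_j=\max\{v\in G_j:\hat\lambda\{f<v\}\le2^{-j}\},\qquad W(x)=\max\big(\{1\}\cup\{2^j:f(x)<\ell_j\}\big). \tag{2}$$
Thus $W$ is an empirical version of $1/k$. Algorithm 1 runs a sequence of *lineages*, each of which is a Metropolis-type walk with frozen weights. A lineage that completes $Nn$ steps without ending is said to be *cut*.

**Algorithm 1** Annealing with Integer Fitness

```
K ≥ 1, the number of thresholds; n ≥ 2, the time scale
ρ ← 2Kb,  N ← 80Kρ,  λ̂ ← 0,  G_j ← {0, 2^b} for all j
for each of ρ rounds do
  for each of 80K lineages do
    compute ℓ_1, ..., ℓ_K and W from Equation 2
    draw x from σ and evaluate it
    repeat at most Nn times            (each pass is one step)
      add an atom of mass 1/(N n W(x)) at x to λ̂
      U ← Uniform(0, W(x))
      if U ≤ 1/n then end the lineage
      draw y from ν^x and evaluate it
      if U < W(y) then x ← y
    end repeat
  end for
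  for each j with ℓ_j < 2^b do
    v ← the successor of ℓ_j in G_j
    add ⌊(ℓ_j + v)/2⌋ to G_j
  end for
end for
Stop early once (4Kρ + 10)Nn steps have been taken in total.
```

There are $N=160K^2b$ lineages, so a run uses at most $3040K^4b^2n$ evaluations.

### B. Partitioning the Fitness Range

The grids resolve a conflict in placing the thresholds. An exact empirical quantile can move a very large number of times, for example while the search descends a long path. Rounding it to a grid limits the number of moves, but rounding can also withhold weight from points that need it. Bisection ensures that this second problem arises in at most half of the rounds.

Real-valued fitness is handled by letting the history partition the fitness range. Algorithm 2 replaces each fitness value by its position among the individuals of earlier epochs. Its outer loops remove the parameters $K$ and $n$.

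**Algorithm 2** Rank-Based Evolutionary Annealing

```
for stage i ← 1, 2, ... do
  for each K ∈ {1, 2, 4, ...} with n ← ⌊2^i / K^6⌋ ≥ 2 do   (one trial)
    b ← the least positive integer with 2^b > 15200 K^5 b^2 n
    archive ← ∅
    for each of 5K epochs do
      f̃(x) ← the number of archived individuals strictly better than x
      run Algorithm 1 afresh on f̃ with parameters K, n, b
      add all individuals evaluated in this epoch to the archive
    end for
  end for
end for
```

The choice of $b$ ensures that $\tilde f<2^b$. Algorithm 2 is a selection scheme that uses fitness values only through comparisons. Its rate of convergence is analyzed next.

## IV. Convergence Properties

Apart from reversibility, the sharp rate involves two conditions: (1) a mutation must not change rank too abruptly, and (2) mutation must explore the space when selection is switched off. No mixing is assumed once selection is applied. This section defines the rate, states the main theorem, and then proves its two halves.

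### A. Rank Resistance

For a bounded weight $w\ge0$ and a bounded measurable function $g$, let
$$\mathcal E_w(g)=\frac12\iint\min\big(w(x),w(y)\big)\,\big(g(x)-g(y)\big)^2\,dJ .$$
This is the Dirichlet form of the Metropolis chain with weight $w$. Write $\mathcal E=\mathcal E_{1/q}$.

**Definition 1.** *For a measurable set $A$, let*
$$\mathcal R_w(A)=\sup\Big\{\Big(\int g\,d\sigma\Big)^2:\ g=0\text{ on }A,\ \mathcal E_w(g)\le1\Big\}.$$
*The rank resistance of the landscape is $\mathcal R=\mathcal R_{1/q}(T)$.*

In a finite space, give the edge $xy$ the resistance $\max(q(x),q(y))/J(x,y)$. By Thomson's principle [15], $\mathcal R$ is the least energy of a unit flow from $\sigma$ to $T$. A passage is therefore costly when it is narrow compared with the volume of all the points that are at least as good.

**Definition 2.** *For $D\ge2$ and $\tau\ge1$, a landscape is $(D,\tau)$-regular if $\sigma=\lambda$ and the following conditions hold:*

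1. *For every $x$ and $\nu^x$-almost every $y$, $q(x)/D\le q(y)\le Dq(x)$.*
2. *For every bounded $g$, $\operatorname{Var}_\lambda(g)\le\tau\mathcal E_1(g)$.*

The second condition does not involve $f$. For single-bit mutation on $\{0,1\}^d$, it holds with $\tau=d/2$.

**Definition 3.** *For $0<\theta\le1$, a $\theta$-extension of a landscape is a landscape on a space $X'\supseteq X$, denoted with primes, such that:*

1. *The seed distribution and the target are unchanged, and $\lambda'=\lambda$ on $X$.*
2. *For $x\in X$ and measurable $A\subseteq X$, $\nu'^x(A)\ge\theta\nu^x(A)$.*
3. *On $X$, $f'$ is a non-decreasing function of $f$.*
4. *On $X$, $q'\le q/\theta$. Also, $V'\le V/\theta$.*

The points of $X'\setminus X$ are the decoys. Fitness values may be merged, but only as far as the last condition permits. An extension need not be regular, and every landscape is an extension of itself.

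**Theorem IV.1.** *Consider a $(D,\tau)$-regular landscape with depth $L$ and rank resistance $\mathcal R$.*

*(a) On every $\theta$-extension, Algorithm 2 succeeds after an expected $O(H\log^2H)$ evaluations, where*
$$H=\theta^{-3}L^6(D^3\mathcal R+\tau)$$
*and the implied constant is absolute.*

*(b) If $\theta\le1/(3D^2L)$, there is a $\theta$-extension on which every selection scheme, even one designed for that extension, succeeds within $t$ evaluations with probability at most $424(\tau+L)t/\mathcal R$.*

Lemma IV.4 below gives $\mathcal R\le\tau/\epsilon$, so $\log H=O(L+\log(D\tau/\theta))$. At $\theta=1/(3D^2L)$, both bounds on the running time therefore equal $\mathcal R$ up to factors polynomial in $L$, $D$ and $\tau$. In particular, suppose these three numbers are polynomial in the problem size. Then selection can solve all inverse-polynomial extensions in polynomial time if and only if $\mathcal R$ is polynomial.

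### B. Convergence Proof

The main step is a bound for Algorithm 1. It requires no regularity, and it applies to any target set.

**Theorem IV.2.** *Let mutation be reversible, let $\sigma\le\lambda$, and let $f$ take values in $\{0,\dots,2^b-1\}$. Put $w=1/\max(k,2^{-K})$. If $A$ is measurable and $n\ge60V\mathcal R_w(A)$, then Algorithm 1 evaluates a point of $A$ with probability at least $0.7$.*

*Proof:* Write $R=\mathcal R_w(A)$. The run is analyzed without the early stop, which will be seen to have no effect on the event constructed below. Let $\hat\lambda_*$ be the final value of $\hat\lambda$, and put
$$\hat k(x)=\hat\lambda_*\{f\le f(x)\},\qquad \hat q=2\hat k+2^{-K}.$$

*Step 1: Volumes are not overestimated on average.* Fix the weight $W$ of a lineage, and let $P$ be the sub-Markov kernel of one step. A mutation from $x$ to $y$ is accepted with probability $(\min(W(x),W(y))-1/n)/W(x)$. Hence $P$ is symmetric with respect to $\mu=W\lambda$, and $P1=1-1/(nW)$. It follows that
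$$n\mu=\lambda+n\mu P\ge\sigma+n\mu P .$$
Iterating gives $\sum_{i\ge0}\sigma P^i\le nW\lambda$. Given the past, a lineage therefore adds at most $\lambda/N$ to $\hat\lambda$ in expectation, and cutting only reduces this amount. Thus $\mathbb E\hat k\le k$, and $\mathbb E\hat q\le3/w$.

*Step 2: The estimated ranks have small resistance.* For $g$ vanishing on $A$, it holds that $(\int g\,d\sigma)^2\le R\,\mathcal E_w(g)$. The Riesz representation theorem then gives a function $F$ such that, for all such $g$,
$$\int g\,d\sigma=\frac12\iint F(x,y)\big(g(x)-g(y)\big)\,dJ,\qquad \frac12\iint\frac{F^2}{\min(w(x),w(y))}\,dJ\le R .$$
Define the random variable
$$\hat R=\frac12\iint F^2\max\big(\hat q(x),\hat q(y)\big)\,dJ .$$
Both $\hat q$ and $1/w$ are non-decreasing functions of $f$, so both are largest at the worse of the two points. Step 1 now gives $\mathbb E\hat R\le3R$, and so $\hat R\le30R$ with probability at least $0.9$. By the Cauchy–Schwarz inequality,
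$$\Big(\int g\,d\sigma\Big)^2\le\hat R\,\mathcal E_W(g)\quad\text{whenever } g=0 \text{ on } A \text{ and } 1/W\le\hat q. \tag{3}$$

*Step 3: At least half of the rounds have $1/W\le\hat q$.* Let $v_j$ be the largest $v\in\{0,\dots,2^b\}$ with $\hat\lambda_*\{f<v\}\le2^{-j}$. Call a round *bad for $j$* if one of its lineages uses a threshold $\ell_j<v_j$.

Since $\hat\lambda$ only increases, every $v\le v_j$ satisfies the constraint in Equation 2 at all times. When $\ell_j<v_j$, the successor of $\ell_j$ in $G_j$ violates that constraint, so it exceeds $v_j$. The threshold then stays fixed for the rest of the round, and the gap of $G_j$ that contains $v_j$ in its interior is bisected. This can happen at most $b$ times.

At most $Kb=\rho/2$ rounds are therefore bad for some $j$. Call the other rounds *good*. In a good round, $\hat k(x)\le2^{-j}$ implies $f(x)<v_j\le\ell_j$, and hence $W(x)\ge2^j$. So $W(x)=2^j$ with $j<K$ forces $\hat k(x)>2^{-j-1}$. This proves that $1/W\le\hat q$ in good rounds.

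*Step 4: Few lineages are cut.* Fix $j\ge1$. The threshold $\ell_j$ can increase only between rounds. Whenever it decreases, it abandons a positive grid point permanently, and at most $\rho$ such points are ever used. The lineages thus fall into at most $2\rho$ consecutive blocks on which $\ell_j$ is constant.

Each step with $W(x)=2^j$ adds mass $2^{-j}/(Nn)$ to $\{f<\ell_j\}$. This set still has mass at most $2^{-j}$ when the last lineage of a block begins. So a block contains at most $Nn$ such steps before its last lineage, and at most $2Nn$ in all. Summing over blocks and over $j$, at most $4K\rho Nn$ steps have $W(x)>1$.

A step with $W(x)=1$ ends its lineage with probability $1/n$, so the expected number of these steps is at most $Nn$. With probability at least $0.9$, there are at most $10Nn$ of them. In that case the total is within the limit of the early stop, and at most $4K\rho+10$ lineages are cut.

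*Step 5: Many lineages would reach $A$.* For the analysis only, continue each cut lineage until it ends, without adding to $\hat\lambda$. For a given $W$, let $g(x)$ be the probability that a lineage started at $x$ ends without visiting $A$. Then $g=0$ on $A$, and $g-Pg=1/(nW)$ elsewhere. Multiplying by $gW$ and integrating gives
$$\frac1n\int g^2\,d\lambda+\mathcal E_{W-1/n}(g)=\frac1n\int g\,d\lambda .$$
Since $W-1/n\ge W/2$ and $g(1-g)\le1/4$, it follows that $\mathcal E_W(g)\le V/(2n)$.

Let $I_s$ indicate that the $s$th lineage, so continued, visits $A$. Its conditional mean given the past is $p_s=1-\int g\,d\sigma$. Equation 3 holds for every realization of the run. On the event $\hat R\le30R$, it gives $p_s\ge1/2$ in all good rounds, and hence $\sum_sp_s\ge N/4$.

The martingale sum $\sum_s(I_s-p_s)$ has variance at most $N/4$. It is therefore below $-N/8$ with probability at most $16/N\le0.1$. Outside three events of total probability at most $0.3$,
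$$\sum_sI_s\ge N/8=10K\rho>4K\rho+10 .$$
Some lineage that was not cut then visits $A$. ∎

Both halves of Theorem IV.1 use a decomposition of the landscape into bands of comparable rank.

**Lemma IV.3.** *A $(D,\tau)$-regular landscape has a partition $B_0,\dots,B_m$, ordered by strictly decreasing values of $f$, and numbers $1=u_0>\dots>u_m$, with these properties:*

1. *$m\le L-2$ and $T\subseteq B_m$.*
2. *$u_j/D<q\le u_j$ on $B_j$, and $u_j/2\le\lambda(B_j)\le u_j$.*
3. *$D^{-2}\le u_{j+1}/u_j\le1/2$ for $j<m$.*
4. *A mutation almost surely changes the band index by at most one.*

*Proof:* Put $S_0=X$, $u_j=\lambda(S_j)$ and $S_{j+1}=\{q\le u_j/D\}$. Let $m$ be the last index with $S_m\ne\emptyset$, and let $B_j=S_j\setminus S_{j+1}$. Since $k$ is the distribution function of $f$ evaluated at $f$, it holds that $\lambda\{k\le u\}\le u$. Hence any nonempty set $S=\{q\le u\}$ contains $T$ and satisfies $q\le\lambda(S)\le u$ on $S$. So $\epsilon\le u_{j+1}\le u_j/D$ for $j<m$. This gives the first two properties and the upper bound in the third.

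A mutation from $S_{j+2}$ ends at a point with $q\le u_{j+1}$, which lies in $S_{j+1}$. By the other inequality in Definition 2, a mutation into $S_{j+2}$ must also start in $S_{j+1}$. This is the fourth property.

Finally, the variance inequality for the indicator of $S_{j+1}$ shows that some mutations leave $S_{j+1}$. They end at points with $u_j/D<q\le Du_{j+1}$, which gives the remaining bound. ∎

*Proof of Theorem IV.1(a):* Consider a trial with $K\ge L$ and
$$n\ge n_0=120\,\theta^{-3}(D^3\mathcal R+\tau).$$
At the start of an epoch, let $B_j$ be the first band of the original landscape that contains no archived individual, and put $A=B_j$. If every band is represented, put $j=m+1$ and $A=T$. It will be shown that the epoch reaches $A$ with conditional probability at least $0.7$.

Let $\tilde k$ be the rank function of $\tilde f$ in the extension, and let $w=1/\max(\tilde k,2^{-K})$. Since $V'\le1/\theta$, it holds that $w\ge\theta$ everywhere.

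Now let $x\in B_i$ with $1\le i\le\min(j,m)$, and choose an archived $a\in B_{i-1}$. Then $f'(x)\le f'(a)$, so every point strictly worse than $a$ has a larger value of $\tilde f$ than $x$ does. Therefore
$$\tilde k(x)\le k'(a)\le u_{i-1}/\theta\le D^3q(x)/\theta .$$
The final bound also holds on $B_0$, where $q>1/D$. Since $2^{-K}\le\epsilon$, it follows that $w\ge\theta/(D^3q)$ on all bands of index at most $j$.

Suppose $j\le m$, and let $g$ be a bounded function on $X'$ that vanishes on $B_j$. On $X$, write $g=g_1+g_2$, where $g_1$ is supported on the bands before $B_j$ and $g_2$ on those after it. No mutation jumps over $B_j$, and $J'\ge\theta J$ on $X\times X$. Hence
$$\mathcal E(g_1)\le D^3\theta^{-2}\mathcal E'_w(g),\qquad \mathcal E_1(g_2)\le\theta^{-2}\mathcal E'_w(g).$$
The function $g_1$ vanishes on $T$, so $(\int g_1\,d\lambda)^2\le\mathcal R\,\mathcal E(g_1)$. The support of $g_2$ has measure at most $1/2$, so $(\int g_2\,d\lambda)^2\le\operatorname{Var}_\lambda(g_2)\le\tau\mathcal E_1(g_2)$. Together these give
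$$\mathcal R'_w(A)\le2\theta^{-2}(D^3\mathcal R+\tau).$$
For $j=m+1$, the same bound follows with $g_1=g$ and $g_2=0$. Theorem IV.2 now proves the claim.

At most $m+2\le K$ successful epochs are needed to reach $T$. By Markov's inequality, $5K$ epochs suffice with probability at least $5/7$.

Stage $i$ costs $O(2^ii^2)$ evaluations. It contains a trial of the required kind for all $i\ge i_0$, where $2^{i_0}=O(L^6n_0)=O(H)$. The expected total cost is therefore of order
$$\sum_{r\ge0}(2/7)^r\,2^{i_0+r}(i_0+r)^2=O(H\log^2H).$$
∎

### C. Optimality of the Rate

The lower bound uses decoys to separate fitness from position. In the extension, the observed fitness follows a random walk of its own, while the position follows a Metropolis chain with weight close to $1/q$. A selection scheme can then only branch this chain blindly. Two lemmas show that blind branching cannot overcome the resistance.

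**Lemma IV.4.** *In a $(D,\tau)$-regular landscape, $0<\mathcal R\le\tau/\epsilon$. Moreover, there is a function $h:X\to[0,1]$ with*
$$h=1\text{ on }T,\qquad\mathcal E(h)\le2/\mathcal R,\qquad\int h^2\,d\lambda\le2\tau/\mathcal R .$$

*Proof:* Since $q\le1$, it holds that $\operatorname{Var}_\lambda(g)\le\tau\mathcal E(g)$. If $g$ vanishes on $T$, then $\epsilon(\int g\,d\lambda)^2\le\operatorname{Var}_\lambda(g)$, which bounds $\mathcal R$. The indicator of $X\setminus T$ shows that $\mathcal R>0$.

Choose $g$ vanishing on $T$ with mean one and $\mathcal E(g)\le2/\mathcal R$. Then $\int(1-g)^2d\lambda\le2\tau/\mathcal R$. Let $h$ be $1-g$ truncated to $[0,1]$. Truncation increases neither quantity. ∎

The next lemma extends a known maximal inequality from paths to trees. For paths, the argument is the forward–backward martingale decomposition of Lyons and Zheng, as used in discrete time in [16].

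**Lemma IV.5.** *Let $P$ be a Markov kernel reversible for a finite measure $\pi$, let $h$ be bounded, and put $e=\iint(h(x)-h(y))^2\,\pi(dx)P(x,dy)$. Fix a rooted tree with $t$ vertices. Place $x$ at the root, and draw the state $Y_v$ of each other vertex from that of its parent using $P$, independently. Then*
$$\int\mathbb E_x\max_v\big(h(Y_v)-h(x)\big)^2\,\pi(dx)\le13\,t\log_2(2t)\,e .$$

*Proof:* Normalize $\pi$ to be a probability measure. First consider a stationary path $Y_0,\dots,Y_s$ with $s\ge1$. Put $\delta=h-Ph$ and
$$M_i=\sum_{r<i}\big(h(Y_{r+1})-Ph(Y_r)\big),\qquad M_i'=\sum_{r<i}\big(h(Y_r)-Ph(Y_{r+1})\big).$$
Then
$$2\big(h(Y_i)-h(Y_0)\big)=M_i-M_i'+\big(\delta(Y_i)-\delta(Y_0)\big).$$
The process $M_i$ is a martingale, and by reversibility so is $M'_s-M'_{s-i}$. All their increments have second moment at most $e$, as does each $\delta(Y_i)$.

By Doob's inequality, the maxima of $|M_i|$ and $|M_i'|$ have $L^2$ norms at most $2\sqrt{se}$ and $3\sqrt{se}$. The maximum of the last term has norm at most $\sqrt{se}+\sqrt e\le2\sqrt{se}$. Hence
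$$\mathbb E\max_i\big(h(Y_i)-h(Y_0)\big)^2\le(7/2)^2se\le13se. \tag{4}$$

For a tree, use the heavy-path decomposition [17]. At each internal vertex, call one edge to a largest subtree heavy and the other edges light. The edges split into downward paths, each of which begins at the root or with a light edge and continues along heavy edges. A light edge at least halves the size of the subtree. The route from the root to any vertex therefore consists of initial segments of at most $\log_2(2t)$ of these paths.

By the Cauchy–Schwarz inequality, the squared maximum over the tree is at most $\log_2(2t)$ times the sum of the squared maxima over the paths. Each path is stationary, and their total length is less than $t$. Equation 4 completes the proof. ∎

*Proof of Theorem IV.1(b):* Let $j(x)$ be the band of $x$, and put $\omega(x)=1/u_{j(x)}\le1/q(x)$. The measure $\pi=\omega\lambda$ has mass at most $m+1\le L$. Let $P$ be its Metropolis kernel, which draws $y$ from $\nu^x$ and accepts it with probability $\min(1,\omega(y)/\omega(x))$.

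Let $Q$ be the chain on $\{0,\dots,m\}$ with
$$Q(j,j-1)=\frac13,\qquad Q(j,j+1)=\frac{u_{j+1}}{3u_j}$$
whenever these neighbors exist, and with the remaining probability at $j$. It is reversible for the weights $u_j$. Define
$$X'=\{0,\dots,m\}\times X,\qquad\lambda'(j,dx)=u_j\,\pi(dx),\qquad\nu'=Q\otimes P .$$
The two coordinates will be called the *label* and the *position*. Identify $x\in X$ with $(j(x),x)$. Set $f'=-m-1$ on the embedded copy of $T$, and $f'(j,x)=-j$ elsewhere.

This landscape is a $\theta$-extension. The kernel $\nu'$ is reversible, $\lambda'$ agrees with $\lambda$ on $X$, and $f'$ is a non-decreasing function of $f$ there. By Lemma IV.3, an original mutation keeps at least $1/3$ of its probability within a band, and at least $1/(3D^2)$ of it between adjacent bands. Finally, $V'\le2L$ and
$$q'(x)\le L\sum_{i\ge j(x)}u_i\le2Lu_{j(x)}\le2LDq(x).$$

Run any selection scheme for $t$ evaluations, but show it the value $-j$ for every individual with label $j$. This modified run agrees with the true run until the first success. In the modified run, the genealogical forest is determined by the labels and the internal randomness of the scheme. Conditionally on these, the positions evolve along the forest according to $P$. A seed with label $j$ has conditional position law $\lambda(\cdot\mid B_j)$, which is at most $2\pi$.

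Take $h$ from Lemma IV.4. Success requires a position with $h=1$. So either some seed has $h>1/2$, or $h$ rises by at least $1/2$ from the root of some tree.

Unconditionally, each seed has position law $\lambda$, so the first event has probability at most $8\tau t/\mathcal R$. For the second event, apply Lemma IV.5 conditionally to each tree, with $e=2\mathcal E_\omega(h)\le4/\mathcal R$. The trees have $t$ vertices in total, so Markov's inequality bounds the probability by
$$4\cdot2\cdot13\,t\log_2(2t)\cdot\frac4{\mathcal R}=\frac{416\,t\log_2(2t)}{\mathcal R}.$$
If $t\le\mathcal R\le\tau/\epsilon$, then $\log_2(2t)\le\tau+L$, and the claim follows. If $t>\mathcal R$, the claim is trivial. ∎

The two halves show which part of the history matters under the conditions of the theorem. Algorithm 2 only ever mutates the current individual of a lineage, and it uses older individuals solely to estimate ranks. The freedom to breed from all earlier individuals improves on its robust rate by at most a factor polynomial in $L$, $D$ and $\tau$.

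### D. Small Perturbations

The preceding extension dilutes mutation by a factor $3D^2L$, and the lower bound relies on the genotype being hidden. On finite landscapes, both features can be removed at the price of a smaller exponent. Each decoy below is a *twin* of an original point and has the same fitness. A point and its twin are said to share a *site*.

**Theorem IV.6.** *Consider a finite $(D,\tau)$-regular landscape in which all points have positive measure and every nonzero mutation probability between distinct points is at least $1/\Delta$. For any $\theta\in(0,1)$, put*
$$\alpha=\frac{\log(1/\theta)}{\log(2D\Delta/\theta)} .$$
*There is a $\theta$-extension by twins, with $f'=f$ on $X$, on which every selection scheme succeeds within $t$ evaluations with probability at most*
$$\frac t\theta\left(\frac{4\tau L}{(1-\theta)^2\mathcal R}\right)^{\alpha/2}.$$
*This holds even if the scheme is told the site of every individual.*

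*Proof:* Take $h$ from Lemma IV.4, and put $\Phi=\sqrt{4\tau L/\mathcal R}$. Since $\lambda\{q\le u\}\le u$ and $q\ge\epsilon$, it holds that $\int d\lambda/q\le1+\ln(1/\epsilon)\le L$. By the Cauchy–Schwarz inequality,
$$\int_0^1\Big(\lambda\{h>s\}+\mathcal E(1_{\{h>s\}})\Big)\,ds\le\Big(\int h^2d\lambda\Big)^{1/2}+\Big(\frac L2\,\mathcal E(h)\Big)^{1/2}\le\Phi .$$
So some set $B\supseteq T$ has $\lambda(B)+\mathcal E(1_B)\le\Phi$.

Let $C_i$ be the set of points at graph distance $i$ from $B$. For adjacent $x$ and $y$,
$$\frac{\lambda(x)}{q(x)}\le D\Delta\,\frac{J(x,y)}{\max(q(x),q(y))}.$$
Summing over the edges between successive layers gives $\int_{C_i}d\lambda/q\le(D\Delta)^i\Phi$ for $i\ge1$.

Put $a=1/\theta$ and $\Lambda=2D\Delta$. Let $r$ be the largest integer with $(a\Lambda)^r\Phi\le1-\theta$. Then $a^{-r}\le a(\Phi/(1-\theta))^\alpha$, so it suffices to bound the success probability by $ta^{-r}$. This bound is trivial unless $r\ge1$, in which case
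$$\lambda(B)+\sum_{i=1}^r\int_{C_i}\frac{d\lambda}q\le\Lambda^r\Phi\le(1-\theta)a^{-r}. \tag{5}$$

Set $\gamma=a^{r+1-i}$ on $C_i$ for $1\le i\le r$, and $\gamma=1$ elsewhere. Give each $x$ with $\gamma(x)>1$ a twin of mass $(\gamma(x)-1)\lambda(x)$. Equation 5 gives $\int(\gamma-1)\,d\lambda/q\le a-1$. Hence $q'\le aq$ and $V'\le a$.

Associate the interval $(0,1/\gamma(x))$ with the original point $x$, and the rest of $(0,1)$ with its twin. To mutate an individual at site $x$, propose $y$ from $\nu^x$ and proceed as follows.

- If $x$ or $y$ lies in $B$, an original moves to the original $y$, and a twin stays unchanged.
- Otherwise, move to site $y$ with probability $\min(1,\gamma(y)/\gamma(x))$, and stay unchanged with the remaining probability. After a move, draw $U$ uniformly from the interval of the parent. The child is the individual at $y$ whose interval contains $U$.

In the second case, the flux between two individuals equals $J(x,y)\min(\gamma(x),\gamma(y))$ times the length of the intersection of their intervals. The kernel is therefore reversible. Values of $\gamma$ at adjacent sites outside $B$ differ by at most a factor $a$, so every original mutation keeps at least a fraction $\theta$ of its probability. Thus the construction is a $\theta$-extension.

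Now consider a modified run in which all proposals into $B$ from outside are refused. In this run, sites evolve without reference to whether individuals are originals. Condition on all sites, all proposals and the genealogy. An individual at site $x$ whose seed lay outside $B\cup C_1\cup\dots\cup C_r$ is then an original with probability $1/\gamma(x)$. Indeed, this holds for the seed, and whenever it holds for a parent, $U$ is uniform on $(0,1)$.

The true run can be coupled to agree with the modified run, and to avoid $B$, until one of two events occurs. Either a seed falls in $B\cup C_1\cup\dots\cup C_r$, or an original in $C_1$ descended from some other seed proposes a point of $B$. By Equation 5, and because $\gamma=a^r$ on $C_1$, each evaluation causes one of these events with probability at most $a^{-r}$. A union bound completes the proof. ∎

For bounded $D$ and $\Delta$, a dilution of one percent therefore already forces a running time of at least a fixed power of $\mathcal R/(\tau L)$, up to a constant factor. The next section relates $\mathcal R$ to classical annealing.

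## V. Comparison with Simulated Annealing

A standard way to certify simulated annealing is to exhibit a sequence of overlapping Boltzmann distributions whose Metropolis chains all relax quickly. Any such certificate also bounds the rank resistance.

**Proposition V.1.** *Let $\sigma=\lambda$. Let $\pi_0=\lambda,\pi_1,\dots,\pi_s$ be probability measures whose densities $w_i$ are bounded non-increasing functions of $f$. Suppose that successive measures are within total variation distance $1/2$, that $\pi_s(T)\ge1/2$, and that $\operatorname{Var}_{\pi_i}\le t_{\mathrm{rel}}\,\mathcal E_{w_i}$ for all $i$. Then $\mathcal R\le2(2s+1)^2t_{\mathrm{rel}}$.*

*Proof:* Let $g$ vanish on $T$. Monotonicity gives $w_ik\le1$. If $g(x)\ne g(y)$, then the worse of the two points lies outside $T$, where $k=q$. Hence $\mathcal E_{w_i}(g)\le\mathcal E(g)$, and every variance is at most $v=t_{\mathrm{rel}}\mathcal E(g)$.

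For any probability measure $\mu\le2\pi_i$, the means of $g$ under $\mu$ and $\pi_i$ differ by at most $\sqrt{2v}$. Apply this fact to the normalized overlap of each successive pair, and then to $\pi_s(\cdot\mid T)$. The result is $|\int g\,d\lambda|\le(2s+1)\sqrt{2v}$. ∎

In the other direction, a small rank resistance does not imply that any cooling schedule works. Let $|x|$ be the number of ones in $x\in\{0,1\}^d$, and use the uniform measure with single-bit mutation. For $d\ge8$, define
$$f(x)=\begin{cases}-d^{-i}&\text{if }|x|=2i,\\-2d^{-i-1}&\text{if }|x|=2i-1,\end{cases}$$
and let the target be the all-zero string.

**Proposition V.2.** *On this landscape, Algorithm 2 succeeds in expected time polynomial in $d$. Simulated annealing from a uniform start, with any sequence of temperatures, succeeds within $t$ evaluations with probability at most $te^{-\Omega(d)}$.*

*Proof:* From best to worst, the Hamming levels are ordered $0,2,1,4,3,\dots$. Put $F_j=\lambda\{|x|\le j\}$, so that $F_{j+1}\le(d+1)F_j$. On level $j$, it holds that $F_{\max(j-2,0)}\le q\le F_{j+1}$. The landscape is thus regular with $D=(d+1)^4$ and $\tau=d/2$, and $L=d+2$.

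Let $J_j$ be the flux from level $j$ to level $j+1$. The variance inequality gives $F_j(1-F_j)\le\tau J_j$. Sending flow $1-F_j$ evenly through the edges between these levels shows that
$$\mathcal R\le\sum_{j<d}\frac{(1-F_j)^2F_{j+2}}{J_j}\le\tau d(d+1)^2 .$$
Theorem IV.1(a) gives the first claim.

For the second claim, consider levels between $1$ and $d/8$, where increases of $|x|$ are proposed at least seven times as often as decreases. From an odd level, every proposal is accepted. From level $2i$, a decrease raises $f$ by $d^{-i}(1-2/d)$, and an increase raises it by at most $2d^{-i-1}$ more.

Let $\beta$ be the current inverse temperature. If $\beta d^{-i}\ge d/4$, a decrease is accepted with probability at most $e^{-(d-2)/4}$. Suppressing all such moves alters the run with probability at most $te^{-(d-2)/4}$. At any other temperature, an increase is at least $7e^{-1/2}>2$ times as likely as a decrease.

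After the suppression, $2^{-|x|}$ is therefore a supermartingale on these levels. Each entry from above reaches zero before leaving with probability at most $2^{-\lfloor d/8\rfloor}$. There are at most $t$ entries, and the initial point has $|x|\le d/8$ with probability $e^{-\Omega(d)}$. ∎

## VI. Future Work

The dependence on $\mathcal R$ in Theorem IV.1 is sharp, but the powers of $L$ and $D$ have not been optimized, and the constants were chosen for the proofs. Whether a tuned version of Algorithm 2 is competitive in practice is an experimental question.

Gaussian mutation and independent bit flips occasionally make long jumps, so their value of $D$ can be very large. Theorem IV.2 applies to them unchanged, but the lower bounds may then be uninformative. The optimal robust rate for such operators remains open. The analysis also does not cover crossover or non-reversible mutation.

## VII. Conclusion

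For reversible mutation that is local in rank and mixes in the absence of selection, the rank resistance determines how quickly fitness-based selection can find a target in the presence of decoys. A parameter-free form of evolutionary annealing attains this rate using comparisons alone. Up to factors polynomial in depth, locality and relaxation time, no cooling schedule, population size or use of the history can guarantee a better one.
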